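# Cone geometry and the worst-case complexity of the monotone Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method (NM), started at $0$, for $x=L(x)$. Here $L$ is isotone and order convex with respect to a proper cone in $\mathbb R^d$, $L(0)\ge 0$, and $L(a)\le(1-1/\kappa)a$ at an interior point $a$. For every cone, the worst-case number of steps that fail to halve the error is given, up to a factor $O_d(\ln^2\kappa)$, by a covering number in the Hilbert geometry of the dual cone. In the worst case over all cones, the number of steps needed to halve the initial error is $\kappa^{1/2+o(1)}$ for $d=3$, is $\kappa^{1-o(1)}$ but $o(\kappa)$ for $d=4$, and is $\Theta(\kappa)$ for $d\ge5$. Thus five is the least dimension in which (NM) has the same worst-case halving time as successive approximations, up to a constant. The lower bounds come from smooth convex operators whose derivatives need not be isotone.

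*Keywords:* Newton's method; Convergence structure; Order convexity; Hilbert geometry; Worst-case complexity

## 1. Introduction

This paper deals with the cost of solving

$$F(x)=x-L(x)=0 \tag{1.1}$$

by Newton's method (NM), when $L$ is an isotone, order convex operator on a space ordered by a cone.

Equations of this type are common in control and probability. For the Bellman equation the cone is an orthant, and (NM) is policy iteration [13]. For the Riccati equations of stochastic control, the relevant order is that of positive semidefinite matrices [7].

Monotone convergence of (NM) goes back to Baluev [3] and Vandergraft [20]; see also [12]. Meyer [11] introduced spaces with a convergence structure in order to treat monotone and Kantorovich-type theorems together, and Argyros and Hilout [1] refined his estimates. That theory allows a general cone, and a margin $L(a)\le ta$ with $t<1$ guarantees convergence [1, Remark 3.2(b)]. It does not say how many steps are needed, or whether the choice of cone matters.

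Put $\kappa=1/(1-t)$. Successive approximations halve the error in $O(\kappa)$ steps, and (NM) inherits this bound. We know of no better published bound for general order convex operators. Much more is known for scalar equations [14] and for polynomial systems on the orthant [9,18]. For policy iteration, the bounds of [16,23] are nearly linear in $\kappa$, and the lower bounds of [10,24] let the dimension grow.

We show that in fixed dimension the cost is governed by the shape of the cone. Theorem 3.1 states that, for every cone, the worst-case number $S(\kappa)$ of steps that fail to halve the error satisfies

$$c_1\,\mathcal N(\kappa)\le S(\kappa)\le c_2\,\mathcal N(\kappa)\ln^2\kappa$$

for large $\kappa$. Here $\mathcal N(\kappa)$ is essentially the covering number of a Hilbert ball of radius $\frac12\ln\kappa$, and $c_1,c_2$ depend only on the dimension $d$. Theorem 4.6 gives the worst-case number of steps needed to halve the initial error:

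| Dimension | Lower bound (Lorentz cone) | Upper bound (every cone) |
|---|---|---|
| $d=3$ | $\Omega(\sqrt\kappa)$ | $O(\sqrt\kappa\,\ln\kappa)$ |
| $d=4$ | $\Omega(\kappa/\ln^2\kappa)$ | $o(\kappa)$ |
| $d\ge5$ | $\Omega(\kappa)$ | $2\kappa$ |

The change between dimensions four and five reflects the fact that Sard's theorem holds for $C^{1,1}$ functions of two variables [4] and fails for three, by Whitney's construction [22].

Order convexity is meant in the classical sense of [12]. In [1,11] the term denotes the stronger property that $L'$ is isotone. Our upper bounds cover that subclass, but our lower bounds are not claimed for it.

Section 2 collects the definitions. Section 3 treats arbitrary cones, Section 4 treats the halving time, and Section 5 gives special cases.

## 2. Preliminaries

Let $\mathcal V$ be a real space of dimension $d\ge2$, ordered by a proper cone $\mathcal C$ (closed, convex, pointed, with nonempty interior). Functionals are ordered by the dual cone $\mathcal C^*$. We write $x\ll y$ if $y-x\in\operatorname{int}\mathcal C$. Fix $a\gg0$ and set

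$$K=\{\pi\in\mathcal C^*:\pi(a)=1\},\qquad \|x\|=\max_{\pi\in K}|\pi(x)|.$$

For $x\ge0$, $\|x\|$ is the least $t$ with $x\le ta$. Euclidean norms are written $|\cdot|$. Unless stated otherwise, $c,c_1,c_2$ are positive constants that depend only on $d$ and may change from line to line.

**Definition 2.1.** For $\kappa\ge2$, let $\mathcal M(\kappa)$ be the class of $\mathcal V$-valued $C^1$ operators $L$ on a neighborhood of $[0,a]$ such that

$$L'(x)\,\mathcal C\subseteq\mathcal C\quad\text{for }x\in[0,a], \tag{2.1}$$

$$L(y)\ge L(x)+L'(x)(y-x)\quad\text{for comparable }x,y\in[0,a], \tag{2.2}$$

$$L(0)\ge0,\qquad L(a)\le(1-1/\kappa)\,a. \tag{2.3}$$

We call $L$ *smooth convex* if it is $C^\infty$ on $\mathcal V$ and (2.1), (2.2) hold for all $x,y\in\mathcal V$.

(NM) is the iteration

$$x_0=0,\qquad x_{k+1}=x_k+G_kr_k,\qquad G_k=(I-L'(x_k))^{-1},\qquad r_k=L(x_k)-x_k .$$

The following facts are standard (cf. [12,20]). We include a proof to fix the constants.

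**Lemma 2.2.** *Let $L\in\mathcal M(\kappa)$. Then $\{x_k\}$ is well defined and increases to $b=\lim L^n(0)\in[0,a]$, and $G_k-I$ preserves $\mathcal C$. With $s_k=x_{k+1}-x_k$ and $e_k=b-x_k$, we have*

$$0\le r_k\le s_k,\qquad G_ka\le\kappa a, \tag{2.4}$$

$$x_{j+1}-x_k\le G_jr_k\quad(j\ge k),\qquad \|e_k\|\le\kappa\|r_k\|, \tag{2.5}$$

$$\|e_n\|\le\frac{\kappa}{n+1}\,\|e_0\|. \tag{2.6}$$

*Estimate (2.6) also holds with $L^n(0)$ in place of $x_n$.*

**Proof.** Let $x\in[0,a]$ and $r=L(x)-x\ge0$. By (2.2) and (2.3),

$$(I-L'(x))(a-x)\ge a/\kappa+r.$$

Hence $a-x\gg0$ and $L'(x)(a-x)\le(1-1/\kappa)(a-x)$. So $G=\sum_{i\ge0}L'(x)^i$ converges, and $G(a/\kappa+r)\le a-x$. This gives $Ga\le\kappa a$ and $x+Gr\le a$. The residual at $x+Gr$ is nonnegative by (2.2). Induction yields (2.4), and $\{x_k\}$ increases to a fixed point $b$.

For $j\ge k$, (2.2) gives $L(x_k)\ge x_{j+1}+L'(x_j)(x_k-x_{j+1})$. Applying $G_j$ proves the first part of (2.5). The second follows from (2.4) as $j\to\infty$.

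Finally, $e_{k+1}\le b-L(x_k)\le L'(b)e_k$, so

$$(n+1)e_n\le\sum_{k\le n}e_k\le(I-L'(b))^{-1}e_0\le\kappa\|e_0\|\,a.$$

The same argument applies to the increasing sequence $L^n(0)\le b$. □

**Definition 2.3.** Step $k$ is *slow* if $\|e_{k+1}\|>\frac12\|e_k\|$. The *halving time* is the least $n$ with $\|e_n\|\le\frac12\|e_0\|$. Let $S(\kappa)$ and $T(\kappa)$ be the suprema over $\mathcal M(\kappa)$ of the number of slow steps and of the halving time, respectively.

Since $\|e_k\|$ is nonincreasing, Lemma 2.2 gives

$$\|e_n\|\le2^{S(\kappa)-n}\|e_0\|,\qquad T(\kappa)\le\min\{2\kappa,\ S(\kappa)+1\}. \tag{2.7}$$

We use two classical facts from convexity (see [17]).

First, a convex body $Q\subset\mathbb R^{d-1}$ with centroid $0$ satisfies $-Q\subseteq(d-1)Q$. Hence every point of a compact base of a proper $d$-dimensional cone is at most $d$ times the centroid of that base. If $\varphi$ is the centroid of $K$, then

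$$\varphi(x)\le\|x\|\le d\,\varphi(x)\qquad(x\ge0). \tag{2.8}$$

Second, by John's theorem applied to $Q\cap(-Q)$, we can choose *normal coordinates* $\mathcal V=\mathbb R\times\mathbb R^{d-1}$ in which $a=(1,0)$, $\varphi(t,z)=t$ and

$$K=\{(t,z)\mapsto t-\langle p,z\rangle:\ p\in Q\},\qquad B\subseteq Q\subseteq d^2B, \tag{2.9}$$

where $B$ is the Euclidean unit ball.

**Definition 2.4.** A subset of $\mathcal C^*$ is *$\lambda$-small* if $\mu\le\lambda\mu'$ for all its elements $\mu,\mu'$. Let $\mathcal N(\kappa)$ be the least number of $2$-small sets that cover

$$K_\kappa=\{\pi\in K:\pi\ge\varphi/\kappa\}.$$

**Lemma 2.5.** *(a) Let $\mu\in\operatorname{int}\mathcal C^*$, $R\ge1$ and $\eta>0$. Then $[\mu/R,R\mu]$ can be covered by $(1+\eta)$-small sets, whose number is bounded in terms of $d,R,\eta$.*

*(b) $\mathcal N(2\kappa)\le c\,\mathcal N(\kappa)$ for $\kappa\ge2$.*

**Proof.** (a) In the norm with unit ball $[-\mu,\mu]$, the interval lies in a ball of radius $R$. Split it into boundedly many pieces of diameter at most $\eta/R$. Each piece is $(1+\eta)$-small.

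(b) If $\pi\in K_{2\kappa}$, then $\pi'=(1-1/\kappa)\pi+\varphi/\kappa$ lies in $K_\kappa$, and $\pi/2\le\pi'\le3\pi$. Apply (a) with $R=6$. □

**Definition 2.6.** Let $m\ge1$. The cone has *$m$ curved directions* if some subspace $\mathcal V_0$ of dimension $m+2$ meets $\operatorname{int}\mathcal C$, and the relative boundary of a compact base of $\mathcal C\cap\mathcal V_0$ has an open $C^2$ piece of positive Gauss curvature.

In that case $\mathcal V_0$ has coordinates $(\xi_0,\xi,\zeta)\in\mathbb R\times\mathbb R^m\times\mathbb R$ in which the base lies in $\{\xi_0=1\}$ and is given near $(1,0,0)$ by

$$\zeta\ge H(\xi),\qquad H\in C^2,\qquad H(\xi)=|\xi|^2+o(|\xi|^2). \tag{2.10}$$

By the Riesz–Krein extension theorem, a functional that is nonnegative on $\mathcal C\cap\mathcal V_0$ extends to an element of $\mathcal C^*$. If it is positive on $(\mathcal C\cap\mathcal V_0)\setminus\{0\}$, it extends to an element of $\operatorname{int}\mathcal C^*$: subtract a small multiple of $\varphi$, extend, and add the multiple back.

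## 3. Complexity analysis of (NM) on an arbitrary cone

The first main result describes the number of slow steps geometrically.

**Theorem 3.1.** *For every proper cone, every $a\gg0$ and every $\kappa\ge64d$,*

$$c_1\,\mathcal N(\kappa)\ \le\ S(\kappa)\ \le\ c\,\ln\kappa\sum_{1\le i\le1+\log_2\kappa}\mathcal N(2^i)\ \le\ c_2\,\mathcal N(\kappa)\ln^2\kappa. \tag{3.1}$$

*The lower bound holds already for smooth convex operators.*

**Remark 3.2.** The Hilbert distance between relative interior points $\pi,\pi'$ of $K$ is $\frac12\ln(\lambda\lambda')$, where $\lambda,\lambda'$ are the least numbers with $\pi\le\lambda\pi'$ and $\pi'\le\lambda'\pi$. The set $K_\kappa$ lies between the balls about $\varphi$ of radii $\frac12\ln\kappa$ and $\frac12\ln(d\kappa)$. Hence $\limsup\ln S(\kappa)/\ln\kappa$ is exactly half the entropy of this geometry, that is, half the upper exponential growth rate of the covering numbers of its balls. For the entropy of Hilbert geometries, see [19,21].

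The lower bound needs two lemmas. The first turns the covering number into an ordered family of functionals.

**Lemma 3.3.** *Let $\Lambda\ge1$ and $\kappa\ge2$. There exist $n\ge c(d,\Lambda)\,\mathcal N(\kappa)$, functionals $\mu_1,\dots,\mu_n\in\operatorname{int}\mathcal C^*$ and vectors $w_1,\dots,w_n\gg0$ such that*

$$\mu_k(a)\le\kappa,\qquad \varphi(w_k)=\mu_k(w_k)=1,\qquad \mu_j(w_k)\ge\Lambda\quad(j>k). \tag{3.2}$$

**Proof.** Put $R=(d\Lambda)^d$. Choose a maximal subset of $K_\kappa$ in which no two distinct elements satisfy $\pi/R\le\pi'\le R\pi$. It is finite, and by Lemma 2.5(a) its size $n$ is at least $c(d,\Lambda)\mathcal N(\kappa)$.

For $\mu\in\operatorname{int}\mathcal C^*$, let $P(\mu)=\{x\in\mathcal C:\mu(x)\le1\}$, and let $w(\mu)$ be the centroid of the base of this pyramid. Replace each chosen $\pi$ by $\mu=\varphi(w(\pi))\,\pi$. Then $\varphi(w(\mu))=1$, and $\mu(a)\le\kappa$ because $\varphi\le\kappa\pi$. Number these functionals so that $\operatorname{vol}P(\mu_k)$ is nonincreasing, and set $w_k=w(\mu_k)$.

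Suppose that $j>k$ and $\mu_j(w_k)<\Lambda$. Every point of the base of $P(\mu_k)$ is at most $dw_k$. Hence $\mu_j\le\mu$, where $\mu=d\Lambda\mu_k$. Let $\lambda\ge1$ be the maximum of $\mu$ on $P(\mu_j)$. Then $P(\mu_j)$ contains $P(\mu)$, together with a pyramid over the same base whose apex lies in $\{\mu=\lambda\}$. Therefore

$$\operatorname{vol}P(\mu_k)\ge\operatorname{vol}P(\mu_j)\ge\lambda\operatorname{vol}P(\mu)=\frac{\lambda}{R}\operatorname{vol}P(\mu_k).$$

So $\mu_j\le\mu\le R\mu_j$. After normalization at $a$, this contradicts the choice of the subset. □

On an orthant one can interpolate convex data by a maximum of tangent maps. A general cone has no maxima. The next lemma provides a substitute when the prescribed values lie on a line parallel to $a$. Call an affine function *admissible* if its linear part belongs to the open convex set

$$\Omega=\{u\in\operatorname{int}\mathcal C^*:\ u(a)<1-2/\kappa\}.$$

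**Lemma 3.4.** *Let $e_0,\dots,e_n,e_{n+1}=0$ be distinct points, and let $y_0,\dots,y_n,y_{n+1}=0$ be real numbers. Let $f_k,g_k$ $(0\le k\le n+1)$ be admissible functions such that:*

1. *$f_k(e_k)=g_k(e_k)=y_k$, while $f_k(e_j)\ge y_j$ and $g_k(e_j)>y_j$ for $j\ne k$;*
2. *for each $k<n$, either $f_k(e_{k+1})\,a\ll e_{k+1}\le g_k(e_{k+1})\,a$, or $f_k=g_k$ and $e_{k+1}=g_k(e_{k+1})\,a$;*
3. *$0\le e_0-y_0a\le a/\kappa$.*

*Then some smooth convex $L\in\mathcal M(\kappa)$ satisfies $b-x_k=e_k$ for $0\le k\le n$.*

**Proof.** Move $f_k$ slightly towards $g_k$. This preserves condition 2 and makes all inequalities in condition 1 strict. By condition 2, for $k<n$ there is $w_k\in[0,a]$ with

$$e_{k+1}=g_k(e_{k+1})\,w_k+f_k(e_{k+1})\,(a-w_k). \tag{3.3}$$

Put $w_n=w_{n+1}=a$, and define

$$\psi(e)=\min_k\big(\min\{f_k(e),g_k(e)\}-\eta\,|e-e_k|\big).$$

For small $\eta>0$ we have $\psi(e_k)=y_k$ for all $k$, and $\psi$ is an infimum of affine functions with linear parts in a compact convex set $\Omega_0\subset\Omega$. We take $\Omega_0$ to contain the linear parts of all $f_k,g_k$. For $\sigma>0$, let

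$$M=(\psi+\sigma)a-\sum_k\Big[(\psi+\sigma-g_k)_+\,w_k+(\psi+\sigma-f_k)_+\,(a-w_k)\Big].$$

The $k$th summand vanishes outside the ball $|e-e_k|\le\sigma/\eta$. Choose $\sigma$ so small that these balls are disjoint. Then every point has a neighborhood on which, for some $k$,

$$M=\min\{\psi+\sigma,g_k\}\,w_k+\min\{\psi+\sigma,f_k\}\,(a-w_k). \tag{3.4}$$

For $\pi\in K$, the function $\pi\circ M$ is thus locally a convex combination of concave functions. So it is concave on $\mathcal V$, and its gradient lies in $\Omega_0$ almost everywhere. Near $e_k$, the map $M$ equals the affine map $g_kw_k+f_k(a-w_k)$. Convolution with an even nonnegative mollifier of small support preserves all these properties of $\pi\circ M$ and the affine pieces near the $e_k$. We may therefore assume that $M$ is $C^\infty$.

Set $L(x)=e_0-M(e_0-x)$. This operator is smooth convex, and $L'(x)a\le(1-2/\kappa)a$ everywhere. Since $L(0)=e_0-y_0a$, condition 3 gives (2.3). Moreover, $L$ is a contraction of $\mathcal V$ and $M(0)=0$, so $b=e_0$. By (3.3), $e_{k+1}$ is the fixed point of the linearization of $M$ at $e_k$. Hence $x_k=e_0-e_k$ for $k\le n$. □

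**Proof of Theorem 3.1.** *Upper bound.* Let $L\in\mathcal M(\kappa)$ and put $\mu_k=\varphi\circ G_k$. This is the analogue of the occupation vector of a policy (cf. [23]). By Lemma 2.2, $\mu_k\ge\varphi$, $1\le\mu_k(a)\le\kappa$, and

$$\varphi(x_{j+1}-x_k)\le\mu_j(r_k)\quad(j\ge k),\qquad \varphi(s_k)=\mu_k(r_k). \tag{3.5}$$

If $2^{i-1}\le\mu_k(a)<2^i$, then $\mu_k/\mu_k(a)\in K_{2^i}$. Put $\eta=1/(4d)$. By Lemma 2.5(a), the indices split into at most $c\sum_i\mathcal N(2^i)$ classes, such that the $\mu_k$ of each class form a $(1+\eta)$-small set. For $k<j$ in one class, (3.5) gives

$$\varphi(s_j)\le\varphi(x_{j+1}-x_{k+1})\le\eta\,\varphi(s_k). \tag{3.6}$$

Let $k$ be slow, and let $j$ be the $q$th index after $k$ in its class. By (2.8), $\varphi(e_{k+1})>2\eta\|e_k\|$. Since $\varphi(s_k)\le\|e_k\|$, (3.6) yields $\|e_j\|\ge\varphi(e_{j+1})>\eta\|e_k\|$. Using (2.4), (2.5), (2.8), and then (3.6) repeatedly, we obtain

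$$\frac{\eta\|e_k\|}{d\kappa}\le\varphi(r_j)\le\varphi(s_j)\le\eta^q\|e_k\|.$$

Thus $q\le2+\ln\kappa$, and each class contains at most $3+\ln\kappa$ slow steps. The last inequality in (3.1) follows from Lemma 2.5(b).

*Lower bound.* Put $\theta=1/(16d)$. Take $\mu_k,w_k$ $(1\le k\le n)$ from Lemma 3.3, with $\kappa/4$ in place of $\kappa$ and $\Lambda=d/\theta$. By Lemma 2.5(b), $n\ge c_1\mathcal N(\kappa)$. By (2.8), $w_k\le da$.

For $0\le t\le\theta$, define

$$\rho(t)=\theta t+t^2,\qquad h(t)=t-\rho(t).$$

Then $\theta t\le\rho(t)\le2\theta t$, and $h$ is strictly concave with slopes in $[1-3\theta,1-\theta]$. Set

$$\alpha_1=1/\kappa,\qquad \beta_k=\alpha_k-2\rho(\alpha_k),\qquad \alpha_{k+1}=\beta_k^2/2,$$

$$v_k=h(\alpha_k)\,a+\rho(\alpha_k)\,w_k,\qquad v_k'=\beta_k\,a.$$

We have $\varphi(v_k)=\alpha_k$, $\|v_k\|\le\frac98\alpha_k$ and $\|v_k'\|=\beta_k\ge\frac78\alpha_k$.

We apply Lemma 3.4 to the points $v_1,v_1',\dots,v_n,v_n',0$, with the value $y=h(\varphi(e))$ at each point $e$. Condition 3 holds because $\rho(\alpha_1)w_1\le a/(8\kappa)$. It remains to choose $f$ and $g$ at each point.

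*At $v_k'$ with $k<n$.* Let $g$ be the tangent of $h$ at $\beta_k$, and let $f$ be the secant of $h$ through $\alpha_{k+1}$ and $\beta_k$, both composed with $\varphi$. They are admissible since $\theta\ge4/\kappa$. Condition 1 follows from strict concavity, because no listed point has its $\varphi$-value in $(\alpha_{k+1},\beta_k)$. Condition 2 holds because

$$v_{k+1}-f(v_{k+1})a=\rho(\alpha_{k+1})w_{k+1}\gg0,\qquad g(v_{k+1})\ge g(0)=\beta_k^2\ge\|v_{k+1}\|.$$

*At $v_n'$ and at $0$.* Let $f=g$ be the corresponding tangent of $h$, composed with $\varphi$.

*At $v_k$.* Let

$$f(e)=g(e)=\frac{\mu_k(e)+\beta_k}{1+\mu_k(a)}.$$

This function is admissible since $\mu_k(a)\le\kappa/4$. Condition 2 holds since $g(v_k')=\beta_k$. Write a listed point as $e=ya+r$, so that $r\ge0$. Then

$$(1+\mu_k(a))\,(g(e)-y)=\mu_k(r)+\beta_k-y.$$

The right side vanishes at $v_k$. It is positive at later points, where $y<\beta_k$. At an earlier point $v_j$ or $v_j'$ we have $r\ge\theta\varphi(e)w_j/d$, so (3.2) gives $\mu_k(r)\ge\varphi(e)>y$. This verifies condition 1.

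For the resulting operator, each of the $n$ steps from $v_k$ to $v_k'$ is slow. □

We next estimate $\mathcal N(\kappa)$. Bounds of the type in part (a) are known [2,19,21]. We give a short proof by Dudley's device [8] of pushing points out along normals.

**Proposition 3.5.** *(a) If $d\ge3$, then $\mathcal N(\kappa)\le c\,\kappa^{(d-2)/2}$.*

*(b) If $\mathcal C$ has $m$ curved directions, then $\mathcal N(\kappa)\ge c(\mathcal C,a)\,\kappa^{m/2}$.*

**Proof.** (a) Apply Lemma 3.3 with $\Lambda=8d^2$ and use normal coordinates. Let $p_k\in Q$ represent $\mu_k/\mu_k(a)$, and write $w_k=(1,z_k)$. For $k\ge2$ we have $\mu_k(a)\ge\mu_k(w_1)/d\ge2$. Hence

$$\eta_k:=1-\langle p_k,z_k\rangle=1/\mu_k(a)\in[1/\kappa,\,1/2],\qquad 1/(2d^2)\le|z_k|\le1.$$

Put $\nu_k=z_k/|z_k|$. Consider the indices $k\ge2$ with $\eta/2<\eta_k\le\eta$, where $\eta\le\frac12$ is a power of two. For such indices, $w_k\ge0$ and (3.2) give

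$$\langle p-p_k,\nu_k\rangle\le2d^2\eta\quad(p\in Q),\qquad \langle p_k-p_j,\nu_k\rangle\ge(4d^2-1)\eta\quad(j>k).$$

Consequently the points $\xi_k=p_k+\nu_k$ satisfy

$$|\xi_k-\xi_j|^2\ge4\langle p_k-p_j,\nu_k-\nu_j\rangle\ge4\eta\qquad(j\ne k),$$

and their distances from $Q$ lie in $[1-2d^2\eta,1]$. The open balls of radius $\sqrt\eta$ about these points are disjoint and lie in the set $\{|\operatorname{dist}(\cdot,Q)-1|\le3d^2\sqrt\eta\}$. By Steiner's formula this set has volume at most $c\sqrt\eta$. So there are at most $c\,\eta^{-(d-2)/2}$ such indices. Summing over $\eta\ge1/\kappa$ proves (a).

(b) In this part, constants may depend on $\mathcal C$ and $a$. For $\xi$ near $0$, put $w(\xi)=(1,\xi,H(\xi))$, with $H$ as in (2.10). Extend the tangent functional at $w(\xi)$ to an element of $\mathcal C^*$, and normalize it to $\pi_\xi\in K$. The normalizing divisor is bounded, since $a$ is dominated by an element of $\mathcal V_0$. Hence

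$$\pi_\xi(w(\xi))=0,\qquad \pi_{\xi'}(w(\xi))\ge c\,|\xi-\xi'|^2.$$

The functionals $(1-1/\kappa)\pi_\xi+\varphi/\kappa$ lie in $K_\kappa$. If those belonging to $\xi$ and $\xi'$ lie in one $2$-small set, evaluation at $w(\xi)$ gives $|\xi-\xi'|^2\le c/\kappa$. This proves (b). □

**Corollary 3.6.** *Let $d\ge3$ and $\kappa\ge64d$. Then $S(\kappa)\le c\,\kappa^{(d-2)/2}\ln\kappa$. In particular, for $L\in\mathcal M(\kappa)$ and $0<\varepsilon<1$, we have $b-x_n\le\varepsilon a$ whenever*

$$n\ge c\,\kappa^{(d-2)/2}\ln\kappa+\log_2(1/\varepsilon).$$

*If $\mathcal C$ has $m$ curved directions, then $S(\kappa)\ge c(\mathcal C,a)\,\kappa^{m/2}$.*

This follows from Theorem 3.1, Proposition 3.5 and (2.7).

## 4. (NM) and Whitney arcs

In the example of Section 3, slow steps alternate with very fast ones. We now make (NM) stall from its first step. Each step will use a new part of the boundary of the cone, and the parts used at times $j$ and $k$ must be at distance at least of order $\sqrt{|j-k|/\kappa}$.

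**Definition 4.1.** A *spreading walk* of length $n$ is a sequence $X_0,\dots,X_n\in\mathbb R^m$ with

$$|X_{k+1}-X_k|\le1,\qquad |X_j-X_k|^2\ge\tfrac54|j-k|\quad\text{whenever }j-k\text{ is even}.$$

The following construction is a discrete version of Whitney's arc [22].

**Lemma 4.2.** *For large $R$, the ball of radius $R$ in $\mathbb R^m$ contains a spreading walk of length at least $cR$ if $m=1$, at least $cR^2/\ln^2R$ if $m=2$, and at least $cR^2$ if $m=3$. Here $c$ is absolute.*

**Proof.** For $m=1$, take $X_k=k$.

Let $m\in\{2,3\}$. The discrete Hilbert curve [15] is a path with unit steps that visits each point of $\{0,\dots,2^N-1\}^m$ once, and visits the points of each dyadic cube consecutively. Stretch every coordinate axis so that the interval $[l-1,l]$ gets length $\gamma_i=\lceil2^{mi/2}\rceil$, where $2^i$ is the largest power of two dividing $l$.

The result is a self-avoiding lattice path $\Gamma$ of length at least $2^{mN}-1$. It lies in a cube of side $\sum_{i<N}2^{N-1-i}\gamma_i$. This side is at most $N2^N$ for $m=2$ and at most $3\cdot2^{3N/2}$ for $m=3$. The part of $\Gamma$ that comes from a dyadic cube with $2^{mq}$ points has length at most

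$$\sum_{i<q}2^{m(q-i)}\gamma_i\le4\cdot2^{mq}.$$

We claim that points $Y,Y'\in\Gamma$ with $\Delta=|Y-Y'|\ge1$ are at distance at most $290\Delta^2$ along $\Gamma$. Let $q$ be least with $\gamma_q>3\Delta$, so that $2^{mq}\le72\Delta^2$. If $q\ge N$, the claim is clear. Otherwise call the stretched dyadic cubes with $2^{mq}$ points *blocks*, and call the segments of $\Gamma$ between them *bridges*. Distinct blocks are separated in some coordinate by a gap of width at least $\gamma_q$, and they are joined by at most one bridge.

Suppose that one of the points lies on a bridge, farther than $\Delta$ from both ends. Then the other point has the corresponding coordinate inside the same gap, so it lies on a parallel bridge. The remaining coordinates differ by less than $\gamma_q$, so the two bridges join the same blocks and coincide. The distance along $\Gamma$ is then $\Delta$.

In the remaining case, each of $Y,Y'$ is within distance $\Delta$ along $\Gamma$ of a block. These blocks coincide, because $3\Delta<\gamma_q$. The distance along $\Gamma$ is then at most $2\Delta+288\Delta^2$. This proves the claim.

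Now dilate $\Gamma$ by $400$, and let $X_k$ be the point at arclength $k+\frac12$. Let $l=|j-k|\ge2$ be even. If $X_j,X_k$ come from disjoint unit edges of $\Gamma$, the claim gives $|X_j-X_k|^2\ge\frac{400}{290}\,l\ge\frac54l$. Otherwise they are joined by one segment, or by two perpendicular segments whose lengths belong to $\mathbb Z+\frac12$ and have sum $l$. In both cases $|X_j-X_k|^2\ge(l^2+1)/2\ge\frac54l$. Take $N$ as large as the ball allows. □

The next lemma limits what can be done in the plane. It is a borderline case of Sard's theorem (cf. [4]).

**Lemma 4.3.** *Let $Z\subset\mathbb R^2$ be compact, and let $f:Z\to\mathbb R$ satisfy $|f(\xi)-f(\xi')|\le A|\xi-\xi'|^2$. Then $f(Z)$ has measure zero.*

**Proof.** Fix an integer $M$. Consider the squares of a grid of mesh $h$ that meet $Z$. Their total area $\Sigma_h$ tends to the area $\Sigma$ of $Z$ as $h\to0$. Call a square *full* if each of its $M^2$ equal subsquares meets $Z$.

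The squares that are not full have total area at most $M^2(\Sigma_h-\Sigma)$, and $f$ oscillates by at most $2Ah^2$ on each. In a full square, any two points of $Z$ are joined by a chain in $Z$ with at most $2M$ links of length at most $\sqrt5\,h/M$. So $f$ oscillates there by at most $10Ah^2/M$. Hence $f(Z)$ has measure at most

$$2AM^2(\Sigma_h-\Sigma)+10A\Sigma_h/M.$$

Let $h\to0$, and then $M\to\infty$. □

We also need the projective rescaling argument of Benzécri [5].

**Lemma 4.4.** *Let $\mathcal C$ have $m$ curved directions, and let $\delta>0$. Then $\mathcal V_0$ has coordinates $(t,z)\in\mathbb R\times\mathbb R^{m+1}$ such that $(1,0)\in\operatorname{int}\mathcal C$ and*

$$\{|z|\le t\}\subseteq\mathcal C\cap\mathcal V_0\subseteq\{|z|\le(1+\delta)t\}. \tag{4.1}$$

**Proof.** In the coordinates of (2.10), let $\mathcal C_h$ be the image of $\mathcal C\cap\mathcal V_0$ under $(\xi_0,\xi,\zeta)\mapsto(\xi_0,\xi/h,\zeta/h^2)$. Let $\mathcal L=\{\xi_0\ge0,\ \zeta\ge0,\ \xi_0\zeta\ge|\xi|^2\}$. By (2.10), each interior point of $\mathcal L$ lies in $\mathcal C_h$ for small $h$.

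Each interior point of $\mathcal L^*$ is a positive multiple of $\zeta-2\langle p,\xi\rangle+\gamma\xi_0$ with $\gamma>|p|^2$. It is nonnegative on $\mathcal C_h$ if $\zeta-2h\langle p,\xi\rangle+\gamma h^2\ge0$ on the base. This holds in a fixed neighborhood of $(1,0,0)$ by (2.10). It holds on the rest of the base for small $h$, since $\zeta$ has a positive lower bound there.

Using finitely many points and functionals, we place $\mathcal C_h$ between polyhedral cones arbitrarily close to $\mathcal L$. As $\mathcal L$ is linearly isomorphic to $\{|z|\le t\}$, (4.1) follows. Finally, $\mathcal V_0$ meets $\operatorname{int}\mathcal C$, so the relative interior of $\mathcal C\cap\mathcal V_0$ lies in $\operatorname{int}\mathcal C$. □

We can now show that (NM) stalls on every curved cone. Put

$$\Theta_1(\kappa)=\sqrt\kappa,\qquad \Theta_2(\kappa)=\kappa/\ln^2\kappa,\qquad \Theta_3(\kappa)=\kappa.$$

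**Theorem 4.5.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\mathcal C$ have $m\in\{1,2,3\}$ curved directions, and let $\kappa\ge\kappa_0$. Then there exist $a\gg0$, possibly depending on $\kappa$, and a smooth convex $L\in\mathcal M(\kappa)$ such that*

$$b\le a/7\qquad\text{and}\qquad b-x_k\ge a/9\quad\text{for all }k\le c\,\Theta_m(\kappa).$$

**Proof.** Put $\delta=4/\kappa$, which we may assume is at most $1/100$. Take coordinates as in Lemma 4.4, and let $a=(1,0)$. By Lemma 4.2, the ball of radius $R=(2400\delta)^{-1/2}$ about $0$ contains a spreading walk of even length $n\ge c\,\Theta_m(\kappa)$. Since $\frac54n\le4R^2$, we have $n\le1/(750\delta)$.

The points $\xi_k=\sqrt{96\delta}\,X_k$ lie in the ball of radius $\frac15$. Lift them to the unit vectors $\omega_k=(\xi_k,\sqrt{1-|\xi_k|^2})$. The lift multiplies squared distances by factors between $1$ and $\frac{25}{24}$. Hence all products $\langle\omega_j,\omega_k\rangle$ are positive, and

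$$\langle\omega_k,\omega_{k+1}\rangle\ge1-50\delta,\qquad \langle\omega_j,\omega_k\rangle\le1-60\delta|j-k|\quad(j-k\text{ even}). \tag{4.2}$$

For $0\le k\le n$, define

$$t_k=\tfrac18(1-56\delta)^k,\qquad \rho_k=\frac{\delta t_k}{1+\delta},\qquad e_k=\big(t_k,(-1)^k\rho_k\omega_k\big),\qquad y_k=(1-\delta)t_k,$$

$$f_k(t,z)=(1-\delta)t,\qquad g_k(t,z)=(1-\delta)t+(1-2\delta)\big(\rho_k-(-1)^k\langle\omega_k,z\rangle\big).$$

At $e_{n+1}=0$, take $f_{n+1}=g_{n+1}=(1-3/\kappa)t$. By (4.1) and the inequality $(1-2\delta)(1+\delta)<1-\delta$, all linear parts are positive on $(\mathcal C\cap\mathcal V_0)\setminus\{0\}$. So these functions extend to admissible functions on $\mathcal V$. We check the conditions of Lemma 3.4.

*Condition 1.* The only requirement that is not immediate is

$$(-1)^{j-k}\rho_j\langle\omega_j,\omega_k\rangle<\rho_k\qquad(j\ne k,\ \ j,k\le n).$$

This is clear if $j>k$ or if $j-k$ is odd. If $k-j$ is positive and even, (4.2) and Bernoulli's inequality give

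$$\langle\omega_j,\omega_k\rangle<1-56\delta(k-j)\le\rho_k/\rho_j.$$

*Condition 2.* We have $e_k-y_ka=\rho_k(1+\delta,(-1)^k\omega_k)$. By (4.1),

$$\delta\rho_k\,a\le e_k-y_ka\le(2+\delta)\rho_k\,a. \tag{4.3}$$

Thus $f_k(e_{k+1})a=y_{k+1}a\ll e_{k+1}$. Moreover, by (4.2) and $\rho_k\ge(1+56\delta)\rho_{k+1}$,

$$\begin{aligned}g_k(e_{k+1})-y_{k+1}&=(1-2\delta)\big(\rho_k+\rho_{k+1}\langle\omega_k,\omega_{k+1}\rangle\big)\\&\ge(1-2\delta)(2+6\delta)\rho_{k+1}\ \ge\ (2+\delta)\rho_{k+1}.\end{aligned}$$

Together with (4.3), this gives $e_{k+1}\le g_k(e_{k+1})a$.

*Condition 3.* This follows from (4.3), since $(2+\delta)\rho_0\le2\delta t_0=1/\kappa$.

Lemma 3.4 provides $L$ with $b=e_0\le\frac18(1+\delta)a\le a/7$. For $k\le n$,

$$b-x_k\ge y_ka\ge\tfrac18(1-\delta)\big(1-\tfrac{56}{750}\big)\,a\ge a/9.\qquad\square$$

Let $T_d(\kappa)$ be the supremum of $T(\kappa)$ over all proper cones of dimension $d$ and all $a\gg0$.

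**Theorem 4.6.** *As $\kappa\to\infty$,*

$$c_1\sqrt\kappa\le T_3(\kappa)\le c_2\sqrt\kappa\,\ln\kappa,\qquad \frac{c_1\kappa}{\ln^2\kappa}\le T_4(\kappa)=o(\kappa),$$

$$c_1\kappa\le T_d(\kappa)\le2\kappa\quad(d\ge5).$$

**Proof.** The Lorentz cone $\{|z|\le t\}\subset\mathbb R^d$ has $m$ curved directions for each $m\le d-2$. So Theorem 4.5 gives the lower bounds. The upper bounds for $d=3$ and $d\ge5$ follow from Corollary 3.6 and (2.7).

Suppose that $T_4(\kappa)$ is not $o(\kappa)$. Then for some $\beta>0$ there is a sequence of four-dimensional problems with $\kappa\to\infty$ and halving times $n\ge\beta\kappa$. Write each in normal coordinates (2.9). After passing to a subsequence, the bodies converge to a body $Q$ with $B\subseteq Q\subseteq16B$. Let $\mathcal C$ be the corresponding limit cone.

In each problem, put

$$u_k=\frac{\varphi\circ G_k}{\kappa},\qquad w_k=\frac{\kappa\,r_k}{\|e_0\|}\qquad(k<n).$$

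Then $u_k(a)\le1$. Since $\|e_k\|>\frac12\|e_0\|$, (2.5) and (2.8) give $\varphi(w_k)\ge\frac18$, and hence $\varphi(s_k)\ge\|e_0\|/(8\kappa)$. By (3.5),

$$u_j(w_k)\ge\frac{j-k}{8\kappa}\qquad(k\le j<n).$$

Because $\sum_k\varphi(s_k)\le\|e_0\|$, at least $n/2$ of the indices $k<n$ satisfy $\varphi(s_k)\le2\|e_0\|/n$. For these indices, $u_k(w_k)\le2/(\beta\kappa)$ and $\varphi(w_k)\le2/\beta$.

The sets of triples $(k/\kappa,u_k,w_k)$ formed from these indices are uniformly bounded. Along a subsequence they converge, in the Hausdorff metric, to a compact set $Z$. Any $(\tau,u,w),(\tau',u',w')\in Z$ satisfy $u\in\mathcal C^*$, $w\in\mathcal C$ and

$$u(a)\le1,\qquad \tfrac18\le\varphi(w)\le\tfrac2\beta,\qquad u(w)=0,\qquad u'(w)\ge\frac{\tau'-\tau}{8}. \tag{4.4}$$

Let $E$ be the set of first coordinates of $Z$. Every neighborhood of $E$ eventually contains at least $n/2$ disjoint intervals of length $1/\kappa$. So $E$ has measure at least $\beta/2$.

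Consider the triples with $\tau>\min E$. By (4.4), $u\ne0$, so $u/u(a)$ is represented by a point $p\in Q$. Write $w=(t,z)$. From $w\in\mathcal C$ and (4.4), we see that $0<|z|\le2/\beta$ and that $\nu=z/|z|$ is an outer normal of $Q$ at $p$. Thus $\xi=p+\nu$ lies on $\partial(Q+B)$. For two such triples with $\tau\le\tau'$,

$$\frac{\tau'-\tau}{8}\le u'(w)\le\frac2\beta\langle p-p',\nu\rangle\le\frac2\beta\langle p-p',\nu-\nu'\rangle\le\frac{|\xi-\xi'|^2}{2\beta}.$$

Hence $\tau=f(\xi)$ for a function $f$ with $|f(\xi)-f(\xi')|\le(4/\beta)|\xi-\xi'|^2$. This function extends to the closure of its domain. Radial projection is a bi-Lipschitz map from $\partial(Q+B)\subset\mathbb R^3$ onto the surface of a cube. Applying Lemma 4.3 on each face shows that $E$ has measure zero, a contradiction. □

**Remark 4.7.** Successive approximations have worst-case halving time $\Theta(\kappa)$ on every cone. This follows from Lemma 2.2 and the example $L(x)=(1-2/\kappa)x+a/\kappa$. By Theorem 4.6 and Example 5.1 below, five is the least dimension in which (NM) can be equally slow. We do not determine the exact logarithmic factors in (3.1), or the exact orders of $T_3$ and $T_4$.

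## 5. Applications and special cases

**Example 5.1 (polyhedral cones).** Let $\mathcal C$ be generated by nonzero vectors $v_1,\dots,v_q$. For $\pi\in K_\kappa$, each ratio $\pi(v_i)/\varphi(v_i)$ lies in $[1/\kappa,d]$. Sorting these ratios dyadically gives $\mathcal N(\kappa)\le(1+\log_2(d\kappa))^q$. So $S(\kappa)$ and $T(\kappa)$ are polylogarithmic in $\kappa$, uniformly in $a$. We have not tried to optimize this exponent. The example covers $d=2$, and also scalar equations, by taking two copies.

**Example 5.2 (smooth cones).** Let $d\ge3$, and let a compact base of $\mathcal C$ have a $C^2$ boundary. The curvature is positive at a boundary point farthest from a given interior point, so $\mathcal C$ has $d-2$ curved directions. For every $a\gg0$ and $\kappa\ge64d$, Corollary 3.6 gives

$$c(\mathcal C,a)\,\kappa^{(d-2)/2}\le S(\kappa)\le c\,\kappa^{(d-2)/2}\ln\kappa.$$

**Example 5.3 (matrix equations).** Let $\mathcal C$ be the cone of real positive semidefinite $N\times N$ matrices, $N\ge2$. Its section by the matrices

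$$\begin{pmatrix}\zeta&\xi^T\\ \xi&\xi_0I_{N-1}\end{pmatrix}$$

is a Lorentz cone of dimension $N+1$. So $\mathcal C$ has $m$ curved directions for each $m\le N-1$. Congruences act transitively on $\operatorname{int}\mathcal C$, so Theorem 4.5 applies to every $a\gg0$. Therefore $T(\kappa)=\kappa^{1/2+o(1)}$ for $N=2$, $T(\kappa)=\kappa^{1-o(1)}$ for $N=3$, and $T(\kappa)=\Theta(\kappa)$ for $N\ge4$.

By (3.4), the derivatives of the operators constructed are averages of sums of maps $X\mapsto\operatorname{tr}(UX)\,W$ with $U,W\ge0$. They are thus completely positive. Any bound better than $O(\kappa)$ for Riccati-type equations with $N\ge4$ must therefore use more than convexity, complete positivity and (2.3).

**Application 5.4 (semialgebraic cones).** *Let $\mathcal C$ be a proper semialgebraic cone. If it is polyhedral, then $S(\kappa)$ and $T(\kappa)$ are polylogarithmic in $\kappa$, uniformly in $a$. Otherwise $S(\kappa)=\Omega(\sqrt\kappa)$ for every $a\gg0$, and $\sup_aT(\kappa)=\Omega(\sqrt\kappa)$.*

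The first case is Example 5.1. For the second, note that the boundary of a compact base is a finite union of connected smooth manifolds [6]. Those of top dimension are open in the boundary, and their union is dense in it. If all of them were flat, finitely many supporting hyperplanes would cover the boundary, and $\mathcal C$ would be polyhedral. So some tangent direction has positive normal curvature. The plane through that tangent line and an interior point of the base shows that $\mathcal C$ has one curved direction. Corollary 3.6 and Theorem 4.5 now apply.
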